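# A NOTE ON THE MOST EFFICIENT DESIGN SEQUENCES FOR THE CHENG–LIN ESTIMATOR OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The first $n$ terms of a fixed design sequence cannot be equally spaced for every $n$. We find what this costs the Cheng–Lin estimator. Let the kernel be a bounded, compactly supported density, the largest spacing be $O(n^{-1})$, and the bandwidths satisfy $a_n\to0$, $na_n\to\infty$. For i.i.d. errors of finite variance, the lower limit of the variance efficiency relative to the equally spaced grid has integral at most $2(\ln 2)^2=0.9609\ldots$. An explicit sequence has this limiting efficiency at every interior point whenever $a_n=n^{-d}$, $0<d<1$. The same sequence attains the corresponding bound for centered stable errors of each index in $(1,2)$. The bounds come from a sharp inequality for convex functions of the spacings of an arbitrary sequence, which extends two theorems of de Bruijn and Erdős.

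**Key Words:** Kernel regression, nested designs, spacings, asymptotic efficiency.

---

Observations are taken according to the model
$$Y_i^*=g(x_i^*)+e_i^*,\qquad i=1,2,\ldots, \tag{1}$$
where the $e_i^*$ are i.i.d. with mean zero and the *design* $x_1^*,x_2^*,\ldots$ is one nonrandom sequence in $[0,1]$. Arrange the first $n$ points as $x_1\le\cdots\le x_n$, with responses $Y_1,\ldots,Y_n$, and put $x_0=0$, $x_{n+1}=1$. The intervals $(x_{i-1},x_i]$, and also their lengths, are called *spacings*. The largest length is $\delta_n$. The estimator of Cheng and Lin [1] is
$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_i,\qquad w_{ni}(x)=\int_{x_{i-1}}^{x_i}a_n^{-1}k\Big(\frac{x-z}{a_n}\Big)dz. \tag{2}$$
Throughout we suppose that

(i) $k$ is a bounded probability density vanishing outside $[-L,L]$;

(ii) $a_n\to0$ and $na_n\to\infty$.

For $p>1$ put
$$v_n(x)=(na_n)^{p-1}\sum_{i=1}^n w_{ni}(x)^p\Big/\int k^p. \tag{3}$$
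If the errors have variance $\sigma^2$ and $p=2$, then $\operatorname{Var}g_n(x)=\sigma^2(na_n)^{-1}v_n(x)\int k^2$. If they are stable of index $p\in(1,2)$, then $g_n(x)-Eg_n(x)$ is distributed as $(\sum_i w_{ni}(x)^p)^{1/p}e_1^*$. The grid $\{i/n\}$, laid out afresh for each $n$, gives $v_n\to1$ on $(0,1)$. In both cases, therefore, $v_n(x)^{-1/(p-1)}$ measures the efficiency of the design relative to the grid at the same bandwidth.

Fang [2] proved strong consistency of $g_n$ for all designs with $\delta_n=O(n^{-1})$, for continuous $g$ and bandwidths $n^{-d}$ in a range set by the moments of the errors. We ask which of these designs is best. Independent uniform points give $v_n\to2$ in probability when $p=2$; see Chu and Marron [3].

The closest earlier work is that of de Bruijn and Erdős [4]. They showed that $\limsup n\delta_n\ge1/\ln2$ for every sequence, and that $n$ times the least spacing has lower limit at most $1/\ln4$. The fractional parts of $\log_2(2i+1)$ attain both bounds. Korsky [5] has recently settled their questions on the extreme sums of many consecutive spacings. These results concern extremes, whereas (3) depends on all the spacings and on their positions. Power sums of spacings also occur in the quantization problem of Luschgy and Pagès [6], where the van der Corput sequence loses a factor $9/8$ in the case corresponding to $p=2$.

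The best constant turns out to be
$$C_p=\frac{1-2^{1-p}}{(p-1)(\ln2)^p},\qquad C_2=\frac1{2(\ln2)^2}=1.0406\ldots.$$
Below, $U$ is a uniform random variable on $(0,1)$.

**Theorem 1.** *Let $p>1$, and assume (i) and (ii).*

*(a) For every design with $\delta_n=O(n^{-1})$, the function $v(x)=\limsup_n v_n(x)$ satisfies*
$$\int_0^1\big(C_p/v(x)\big)^{1/(p-1)}dx\le1. \tag{4}$$

*(b) Let $f$ be a positive continuous probability density on $[0,1]$. There is an explicit design with $\delta_n=O(n^{-1})$, depending only on $f$, such that whenever $a_n=n^{-d}$, $0<d<1$,*
$$v_n(x)\to C_p\,f(x)^{1-p} \tag{5}$$
*uniformly on compact subsets of $(0,1)$. Equality then holds in (4).*

*(c) Let $p=2$ and $\delta_n=O(n^{-1})$. If $\int_0^1v_n\to C_2$ for one bandwidth sequence satisfying (ii), then for another such sequence $v_n(U)$ converges in law to $2^{-U}/\ln2$. In particular, no such design has $v_n\to C_2$ almost everywhere for all bandwidths satisfying (ii).*

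The bound (4) rests on a result that needs no condition on the design. Let $\mu_n$ be the measure with a unit mass at the length of each of the $n$ spacings made by the first $n-1$ points. Define $\mu_t$ for real $t\ge1$ by linear interpolation, and put $Q_t=\int\ell^p\mu_t(d\ell)$.

**Theorem 2.** *(a) For every design, every convex $\phi:[0,\infty)\to\mathbb R$ and every $T\ge1$, the function $\Phi(t)=t^{-1}\int\phi(t\ell)\mu_t(d\ell)$ satisfies*
$$\frac1{\ln2}\int_T^{2T}\Phi(t)\frac{dt}t\ \ge\ \int_1^2\phi\Big(\frac1{u\ln2}\Big)du. \tag{6}$$
*For the logarithmic sequence of [4], $\Phi(t)$ tends to the right side.*

*(b) For $p>1$ and $\rho>1$,*
$$\lim_{N\to\infty}\ \inf_{\text{designs}}\ \max_{N\le n\le\rho N}n^{p-1}Q_n=C_p(\rho), \tag{7}$$
*where $C_p(\rho)=C_p$ for $\rho\ge2$, and for $\rho<2$*
$$C_p(\rho)=C_p\Big(\frac{\ln2}{\ln\rho+(2-\rho)b}\Big)^p,\qquad b=\Big(\frac1{2-\rho}\int_\rho^2m^{-p}dm\Big)^{1/p}.$$

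The choices $\phi(y)=(y-\theta)_+$ and $\phi(y)=(\theta-y)_+$ in (6) recover the two bounds of [4]. When $n\delta_n$ is bounded, $n^{p-1}Q_n=\int_0^1v_n+o(1)$ by (13) below. Thus (7) gives the loss when the sample size is known only up to a factor $\rho$, and the whole loss is incurred within one doubling.

The logarithmic sequence does not give (5). Its long spacings lie together, and for $p=2$ it has $v(x)=1/\ln2$ on $(0,1)$. We use instead a version of Kakutani's rule [7] of cutting the longest spacing unequally, with an asymmetry that vanishes slowly. Following a random point through the cuts is a standard device; see Brennan and Durrett [8]. The monotonicity with which the next proof begins is a form of the counting argument in [4].

**Proof of Theorem 2:** Write $q=p-1$ and $c=1/\ln2$. The measure $\mu_t$ has mass $t$ and first moment $1$. A new point destroys only one spacing, so $t+\mu_t((\ell,\infty))$ is nondecreasing in $t$ for each $\ell\ge0$. For $t<m<2t$ define
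$$G(t,m)=\inf\{\ell\ge0:\ t+\mu_t((\ell,\infty))\le m\}.$$
Then $G$ is nondecreasing in $t$ and nonincreasing in $m$. Also $G(t,m)>\ell$ exactly when $m-t<\mu_t((\ell,\infty))$, so $G(t,\cdot)$ carries Lebesgue measure on $(t,2t)$ to $\mu_t$. Hence
$$\int_t^{2t}G(t,m)\,dm=1,\qquad \Phi(t)=\frac1t\int_t^{2t}\phi(tG(t,m))\,dm. \tag{8}$$

Both parts use the following observation. Let $\nu$ be a finite measure on a compact interval $I\subset[1,\infty)$, and put $I_m=I\cap(m/2,m)$. Let $\Delta(t,m)$ and $h(t,m)$ be bounded, measurable and nondecreasing in $t$, with $\int_t^{2t}\Delta(t,m)dm=0$ for $t\in I$. Suppose that some nonincreasing function $\lambda$ on $I$ satisfies
$$\int_{I_m}h(t,m)\,\nu(dt)=\int_{I_m}\lambda(t)\,\nu(dt)\quad\text{for almost every }m. \tag{9}$$
Then
$$\int_I\int_t^{2t}h\Delta\,dm\,\nu(dt)=\int\!\!\int_{I_m}(h-\lambda)\Delta\,\nu(dt)\,dm\ \ge0. \tag{10}$$
Indeed, on $I_m$ both factors are nondecreasing and the first has integral zero. The inner integral is therefore nonnegative by Chebyshev's inequality for monotone functions.

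For (a), let $\phi'$ be the right derivative, and take
$$I=[T,2T],\quad \nu(dt)=\frac{dt}t,\quad \Delta=G-\frac cm,\quad h=\phi'\Big(\frac{ct}m\Big),\quad \lambda=\phi'\Big(\frac{cT}t\Big).$$
For $T<m<2T$, both sides of (9) equal $\int_{cT/m}^{c}\phi'(y)\,dy/y$. For $2T<m<4T$, both equal $\int_{c/2}^{2cT/m}\phi'(y)\,dy/y$. So (10) applies. By (8) and convexity,
$$\Phi(t)\ge\int_1^2\phi(c/u)\,du+\int_t^{2t}h\Delta\,dm. \tag{11}$$
Integrating against $\nu$ proves (6).

The first $n-1$ points of the logarithmic sequence, together with $0$, are the fractional parts of $\log_2m$, $n\le m<2n$. Their spacings are $\log_2(1+1/m)$ for the same $m$. The stated limit of $\Phi$ follows by Riemann sums.

We turn to (b). If $\rho\ge2$, then (6) with $\phi(y)=y^p$ gives a real $t\in[N,2N]$ with $t^qQ_t\ge C_p$. Since $Q$ is nonincreasing, $n=\lfloor t\rfloor$ satisfies $(n+1)^qQ_n\ge C_p$. The logarithmic sequence gives the matching upper bound.

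Now let $\rho<2$, so that $1/2<b<1/\rho$. Put $\gamma(m)=b$ on $(\rho,2]$ and $\gamma(m)=1/m$ elsewhere, and let $c_\rho=(\ln\rho+(2-\rho)b)^{-1}$. For $t\in I=[1,\rho]$,
$$\int_t^{2t}c_\rho\gamma(m)\,dm=1,\qquad\int_t^{2t}(c_\rho\gamma(m))^p\,dm=C_p(\rho)t^{-q}.$$
Take $\Delta(t,m)=NG(Nt,Nm)-c_\rho\gamma(m)$ and $h=\gamma(m)^q$. Let $\nu$ have total mass $1-2^{-q}$, with $\nu([1,t])=(bt)^q-2^{-q}$ for $1\le t<\rho$. Let
$$\lambda(1)=1,\qquad\lambda(t)=(2bt^2)^{-q}\quad(1<t<\rho),\qquad\lambda(\rho)=(2\rho)^{-q}.$$
The bounds on $b$ show that $\nu$ is a positive measure, with atoms at $1$ and $\rho$, and that $\lambda$ is nonincreasing. Direct integration gives
$$\int_{[1,t]}\lambda\,d\nu=b^q-(2t)^{-q}\quad(t<\rho),\qquad\int_I\lambda\,d\nu=b^q(1-2^{-q}).$$
So the $\nu$-averages of $\lambda$ over $[1,t]$, $I$ and $(t,\rho]$ are $t^{-q}$, $b^q$ and $(2t)^{-q}$. This is (9) for $m$ in $(1,\rho)$, $(\rho,2)$ and $(2,2\rho)$, respectively.

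By convexity,
$$N^qQ_{Nt}\ge C_p(\rho)t^{-q}+pc_\rho^q\int_t^{2t}h\Delta\,dm.$$
By (10), the last integral is nonnegative for some $t\in I$. Then $n=\lfloor Nt\rfloor$ satisfies $(n+1)^qQ_n\ge C_p(\rho)$.

Conversely, place the first $N-1$ points so that the spacings are proportional to $\gamma(m/N)$, $m=N+1,\ldots,2N$. Then halve these spacings in the order of $m$. When there are $n\le\rho N$ spacings, they are proportional to $\gamma(m/N)$ for $n<m\le2N$, together with two copies of $\gamma(2m/N)$ for each $N<m\le n$. Riemann sums give
$$N^qQ_n=\int_{n/N}^{2n/N}(c_\rho\gamma(m))^pdm+o(1)$$
uniformly in $n$. Thus $n^qQ_n=C_p(\rho)+o(1)$, and (7) follows. ∎

**Proof of Theorem 1:** Let $D_n(z)$ be the length of the spacing of the first $n$ points that contains $z$, and put $D_n=0$ outside $(0,1]$. Let $\kappa_n(y)=a_n^{-1}k(y/a_n)^p/\int k^p$. We first show that, if $\delta_n=O(n^{-1})$, then uniformly in $x$
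$$v_n(x)=\int_0^1(nD_n(z))^q\,\kappa_n(x-z)\,dz+o(1). \tag{12}$$

Put $K(z)=k((x-z)/a_n)$, and let $\bar K(z)$ be its average over the spacing containing $z$. By (2) and (3),
$$v_n(x)\int k^p=a_n^{-1}\int_0^{x_n}(nD_n)^q\bar K^p\,dz.$$
Extending the integral to $1$ changes the right side by $O(\delta_n/a_n)=o(1)$. Since $nD_n$ and $k$ are bounded, it remains to show that $a_n^{-1}\int_0^1|\bar K-K|\to0$ uniformly in $x$. For continuous $k$ of compact support this follows from $\delta_n/a_n\to0$. It extends to our $k$ by approximation in $L^1$, since averaging is an $L^1$ contraction. This proves (12).

In particular the $v_n$ are uniformly bounded, and for every continuous $\psi$ Fubini's theorem gives
$$\int_0^1\psi v_n=\int_0^1\psi\,(nD_n)^q+o(1). \tag{13}$$

*Part (a).* Let $f$ be a positive continuous density with distribution function $F$. By uniform continuity and (13),
$$n^q\sum_{i=1}^{n+1}\big(F(x_i)-F(x_{i-1})\big)^p=\int_0^1f^pv_n+o(1).$$
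Apply Theorem 2 to the design $F(x_i^*)$. Fatou's lemma for the bounded sequence $v_n$ then gives $\int f^pv\ge C_p$. By approximation in $L^p$, this holds for every bounded density $f$.

For $\varepsilon>0$ take $f=(v+\varepsilon)^{-1/q}/A_\varepsilon$, where $A_\varepsilon=\int_0^1(v+\varepsilon)^{-1/q}$. Then
$$C_p\le\int_0^1f^p\,(v+\varepsilon)=A_\varepsilon^{-q}.$$
Letting $\varepsilon\downarrow0$ proves (4).

*Part (b).* First let $f=1$. Form a binary tree of intervals, with $(0,1]$ as generation $0$, by cutting each interval of generation $j$ in the proportions
$$\tfrac12+\varepsilon_j:\ \tfrac12-\varepsilon_j,\qquad\varepsilon_j=\tfrac14(j+1)^{-1/3}. \tag{14}$$
The design is defined by one rule: *the next point is the cut point of the leftmost longest spacing.*

The parent of a current spacing was longest when it was cut, so its length is at least $\delta_n$. Hence $\delta_n/4\le D_n\le\delta_n$ on $(0,1]$, and $1\le(n+1)\delta_n\le4$.

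Let $n$ be large, and put $s=-\log_2\delta_n$ and $R=\lfloor s^{3/4}\rfloor$. Call the maximal intervals of the tree with length at most $2^R\delta_n$ *blocks*. They partition $(0,1]$. Their lengths lie in $(2^{R-2}\delta_n,2^R\delta_n]$, so each is a union of spacings and has length $n^{-1+o(1)}$. Since the proportions (14) lie in $[1/4,3/4]$, the generation $j_0$ of a block lies between $s/3$ and $3s$. All estimates below are uniform over the blocks.

Let $Z$ be uniform on a block, and let $2^{-S_j}$ be the length of the interval of generation $j_0+j$ containing $Z$. The increments $X_j=S_{j+1}-S_j$ are independent. With $\varepsilon=\varepsilon_{j_0+j}$, the variable $X_j$ takes the values $-\log_2(\frac12\pm\varepsilon)$ with probabilities $\frac12\pm\varepsilon$. Thus, uniformly in $j\ge0$,
$$X_j=1+O(s^{-1/3}),\qquad EX_j=1+O(s^{-2/3}),\qquad\operatorname{Var}X_j=O(s^{-2/3}).$$
Since $S_0=s-R+O(1)$, we obtain $E|S_R-s|=O(s^{1/12})$.

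Define $\tau\ge1$ by $D_n(Z)=2^{-S_\tau}$. Then $S_{\tau-1}\le s\le S_\tau$, so
$$0\le S_\tau-s\le1+O(s^{-1/3}). \tag{15}$$
All increments exceed $1/2$, so $E|\tau-R|\le2E|S_\tau-S_R|=O(s^{1/12})$. Consequently
$$E\big|(S_\tau-S_R)-(\tau-R)\big|\le O(s^{-1/3})\,E|\tau-R|\to0. \tag{16}$$

Fix an integer $r\ne0$. For $j<R$ and large $n$,
$$|Ee^{2\pi\mathrm irX_j}|^2=1-(1-4\varepsilon^2)\sin^2\Big(\pi r\log_2\frac{1+2\varepsilon}{1-2\varepsilon}\Big)\le1-c's^{-2/3}$$
with a constant $c'>0$. Since $Rs^{-2/3}\to\infty$, it follows that $Ee^{2\pi\mathrm irS_R}\to0$. As $\tau-R$ is an integer, (16) gives $Ee^{2\pi\mathrm ir(S_\tau-s)}\to0$. So $S_\tau-s$ is asymptotically uniform modulo $1$, and by (15) it converges in law to $U$.

We have shown that $D_n(Z)/\delta_n$ converges in law to $2^{-U}$. Averaging over the blocks gives
$$(n+1)\delta_n=\int_0^1\frac{\delta_n}{D_n(z)}\,dz\to E2^U=c.$$
Therefore, uniformly over the blocks,
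$$E(nD_n(Z))^q\to c^qE2^{-qU}=C_p. \tag{17}$$

For general $f$, apply $F^{-1}$ to this design and to its blocks. The new design has $\delta_n=O(n^{-1})$, and the new blocks have length $o(n^{-d})$ for every $d<1$. By (17) and the uniform continuity of $f$, the average of the new function $(nD_n)^q$ over the block containing $z$ is $C_pf(z)^{-q}+o(1)$, uniformly in $z$.

In (12) we may replace $\kappa_n(x-\cdot)$ by its block averages, by the same $L^1$ approximation that was used for $K$. This is equivalent to replacing $(nD_n)^q$ by its block averages. Hence
$$v_n(x)=C_p\int_0^1f(z)^{-q}\kappa_n(x-z)\,dz+o(1),$$
which proves (5).

*Part (c).* By (13), the hypothesis says that $tQ_t\to C_2$. For $\phi(y)=y^2$, the two sides of (11) differ by exactly $t\int_t^{2t}\Delta^2dm$. So (10) gives
$$\int_T^{2T}\!\!\int_t^{2t}\Big(G(t,m)-\frac cm\Big)^2dm\,dt\le\int_T^{2T}(tQ_t-C_2)\frac{dt}t\to0.$$
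Thus $TG(Tt,Tm)\to c/m$ in $L^2$ on the open region $1<t<2$, $t<m<2t$. These functions are monotone in each variable and the limit is continuous, so convergence holds at every point of the region. In particular, $nG(n,nu)\to c/u$ for $1<u<2$.

It follows that the empirical distribution of the spacings, multiplied by $n$, tends to the law of $c/(1+U)$. Weighting the spacings by their lengths, and using the boundedness of $n\delta_n$, we get
$$nD_n(U)\to c\,2^{-U}\quad\text{in law}. \tag{18}$$

Next we show that most cuts are nearly halvings. Fix $\eta\in(0,1/2)$, and put $n'=\lfloor(1+\eta)n\rfloor$ and $J=[c/(2n'),c/(2n)]$. By the limit law of the spacings, the number with length in $J$ is $o(n)$ at stage $n$ and $2\eta n+o(n)$ at stage $n'$. Only $2(n'-n)$ pieces are created in between. So all but $o(n)$ of these cuts produce two pieces with lengths in $J$, and the ratio of the longer piece to the shorter is then at most $1+\eta$.

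Put $\Theta_n=\exp(2\pi\mathrm i\log_2D_n)$ on $(0,1]$ and $\Theta_n=0$ elsewhere. An exact halving leaves $\Theta_n$ unchanged. A cut of the kind just described changes it by $O(\eta/n)$ in $L^1$, and any other cut changes it by $O(1/n)$. Fix $A>1$ and cover the stages from $\lfloor n/A\rfloor$ to $n$ by a bounded number of ranges of the above form. Summing over the cuts, and then letting $\eta\downarrow0$, gives
$$\|\Theta_n-\Theta_{\lfloor n/A\rfloor}\|_1\to0.$$
The function $\Theta_{\lfloor n/A\rfloor}$ has at most $n/A+2$ jumps, each of size at most $2$. Hence for every $M>0$,
$$\limsup_n\ \sup_{|y|\le M/n}\|\Theta_n(\cdot+y)-\Theta_n\|_1\le2M/A.$$
Since $A$ is arbitrary, the left side is zero.

By (18), $\log_2(nD_n/c)$ lies in $[-1+\eta,-\eta]$ outside a subset of $(0,1]$ of measure $2\eta+o(1)$. For two points $z,z'$ at which it lies in this range,
$$|nD_n(z)-nD_n(z')|\le B_\eta|\Theta_n(z)-\Theta_n(z')|,$$
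where $B_\eta$ depends only on $\eta$. Since $nD_n$ is bounded and $\eta$ is arbitrary,
$$\sup_{|y|\le M/n}\|nD_n(\cdot+y)-nD_n\|_1\to0. \tag{19}$$

Finally, (19) holds for each fixed $M$, and therefore also for some $M=M_n\to\infty$ with $M_n=o(n)$. The bandwidths $a_n=M_n/(Ln)$ satisfy (ii). For them, (12) and (19) give $\int_0^1|v_n-nD_n|\to0$. Together with (18), this proves (c). ∎
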